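\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Follower's Problem in a Stackelberg Secretary Game:\\ Monotonicity follows from Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns a two-player secretary game due to Ramsey. Player 1 applies the classical optimal rule. Player 2 searches the same sequence for the best object, but is never shown the object that she takes. His state after her choice consists of the current moment and the probability $p$ that he has seen the best object so far, given the moments at which his own records appeared. Ramsey's theorem states that the value of further search is non-decreasing in $p$ and that, between her threshold and the final moment, Player 2 is strictly better off when Player 1 has already chosen. A short proof of this theorem is given. It uses a one-step optimality equation and a single application of convexity, and requires no knowledge of the optimal strategy. The form of the optimal response and its history dependence are then recovered from the same transition probabilities. The corresponding results are also proved when Player 2 uses all the relative ranks that he observes. In that case, $p$ is a function of a simple count.
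\end{abstract}

\noindent\textbf{Keywords:} secretary problem, Stackelberg game, partial observation, convexity

\section{Introduction}\label{sec1}

The secretary problem asks how to pick the best of $N$ objects that are inspected one by one in random order, when only comparisons are available and a rejected object cannot be recalled. It is optimal to take the first relatively best object from a certain moment $n^*$ onwards, where $n^*/N\to e^{-1}$ (see Gilbert and Mosteller 1966; Ferguson 1989).

A number of authors have added competitors who are ordered by priority. Enns and Ferenstein (1987) study players who watch a common sequence, with conflicts settled by priority. Karlin and Lei (2015) derive equilibria for a set of ranked employers. In the model of Ramsey (2007), an object accepted by the stronger player is also hidden from the weaker one.

The game treated here is that of Ramsey (2024), which combines this last feature with the best choice criterion. Player 1 (she) follows the classical rule and Player 2 (he) sees every object except the one she takes. An object that beats everything he has seen may thus be only the second best so far. Ramsey describes this uncertainty by a probability $p$, shows that after moment $n^*$ the optimal response compares $p$ with a threshold, and proves that the value function is non-decreasing in $p$. This result, Theorem 1 of his article, underlies his lower bounds on the value of the game. His proof, which is the only one we know of, is an induction on the number of objects that may still be rejected at decision points. It relies on the form of the optimal strategy and on a bound for the moment from which stopping is certain. It also introduces artificial decision points, for which several posterior probabilities have to be calculated and compared.

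The proof below advances one object at a time, instead of one decision point at a time. Lowering $p$ then has a very simple effect on the next step: some probability is moved from an uneventful observation to a false alarm. One convexity inequality shows that this cannot help Player 2. The convexity of a value function in the posterior is a standard idea (see Smallwood and Sondik 1973), as is the use of backward induction to prove monotonicity in partially observed problems (see Albright 1979; Lovejoy 1987). No result from these articles is needed. The aim of matching the rates of decision points in two states is taken from Ramsey's proof.

Section \ref{sec2} defines the problem of Player 2 and gives the optimality equation. Section \ref{sec3} proves the theorem. The remaining sections are not needed for this proof. Section \ref{sec4} rederives the optimal response and its history dependence. Section \ref{sec5} treats a better informed Player 2, who uses all the relative ranks that he sees. Section \ref{sec6} concludes.

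\section{The Auxiliary Problem}\label{sec2}

Let $N\geq 3$ and let $R_k$ be the rank of the $k$-th object among the first $k$, rank 1 being the best. Since all orders are equally likely, the $R_k$ are independent and $R_k$ is uniform on $\{1,\ldots,k\}$. Hence, with probability $n/N$ no object of relative rank 1 appears after moment $n$. Define
\[
S_{1,n}=\sum_{k=n+1}^N\frac1{k-1},\qquad n^*=\min\{n\geq1: S_{1,n}\leq 1\},
\]
so that $n^*\geq2$. Player 1 accepts at $\mu_0$, the first moment $k\geq n^*$ with $R_k=1$. If there is no such moment, set $\mu_0=N+1$. Player 2 receives 1 if he accepts the best of all $N$ objects and 0 otherwise.

An object is called a \emph{candidate} when Player 2 sees it and it beats all the objects that he saw before. Only candidates are worth accepting. None can appear at the moments $n^*,\ldots,\mu_0$. Thus, if the $i$-th object that he sees is a candidate, he can infer its moment, which is $i$ for $i<n^*$ and $i+1$ otherwise. Until Section \ref{sec5}, his decisions are based on the moments at which candidates have appeared. This is the information used in the updating formula and optimality equations of Ramsey (2024).

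For $n\geq\mu_0$, let $X_n\in\{1,2\}$ be the rank, among the first $n$ objects, of the best object that Player 2 has seen. Then $X_{\mu_0}=2$ and, for $k>\mu_0$,
\[
\text{object $k$ is a candidate}\iff R_k\leq X_{k-1},\qquad X_k=\min\{X_{k-1},R_k\}.
\]
For $n^*\leq n\leq N$ and $p\in[0,1]$, let $v(n,p)$ be his optimal expected reward from the objects after moment $n$ when this process is started with $P(X_n=1)=p$, independently of $R_{n+1},\ldots,R_N$. We refer to $(n,p)$ as the state. Clearly, $v\geq0$ and $v(N,p)=0$.

A fixed stopping rule earns $p\alpha+(1-p)\beta$, where $\alpha$ and $\beta$ are its expected rewards given $X_n=1$ and $X_n=2$, respectively. As a maximum of such affine functions, \emph{$v(n,p)$ is convex in $p$}.

Table \ref{tab1} lists the possible outcomes of one step from the state $(k-1,p)$, where $n^*<k\leq N$. Its last column is obtained from Bayes' rule.

\begin{table}[h]
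\centering
\caption{Probabilities of the outcomes at moment $k$, starting from the state $(k-1,p)$}\label{tab1}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllll@{}}
\toprule
Observation & $X_k=1$ & $X_k=2$ & Total & New value of $p$\\
\midrule
No candidate & $(k-1)p/k$ & $(k-2)(1-p)/k$ & $(k-2+p)/k$ & $g_k(p)$\\
Candidate & $1/k$ & $(1-p)/k$ & $(2-p)/k$ & $1/(2-p)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent Here $g_k(p)=(k-1)p/(k-2+p)$, which is strictly increasing in $p$, since $k\geq3$. A candidate at moment $k$ is the best of all the objects with probability $\frac{k}{N}\cdot\frac1{2-p}$. Hence, the optimality equation is
\begin{equation}\label{opt}
k\,v(k-1,p)=(k-2+p)\,v(k,g_k(p))+C_k(p),
\end{equation}
where
\[
C_k(p)=\max\Big\{\frac kN,\ (2-p)\,v\Big(k,\frac1{2-p}\Big)\Big\}.
\]
Iterating Equation (\ref{opt}) up to the next candidate gives the optimality equation in Section 3 of Ramsey (2024), so $v$ is the value function considered there.

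Finally, $v(n,-1)$ denotes the optimal expected reward of Player 2 when neither player has accepted any of the first $n$ objects. Her choice puts him in the state $(\mu_0,0)$. Whatever $\mu_0$ is, $p$ stays at 0 until the next candidate and then becomes $1/2$. He therefore loses nothing by not observing $\mu_0$ and, for $n\geq n^*$,
\begin{equation}\label{wait}
v(n,-1)=\sum_{k=n+1}^N P(\mu_0=k\mid\mu_0>n)\,v(k,0).
\end{equation}
The probabilities in this sum add up to $1-n/N$.

\section{Monotonicity of the Value Function}\label{sec3}

The following is Theorem 1 of Ramsey (2024), with the moment $n^*$ included and an explicit factor in part b).

\begin{theorem}\label{thm1}
\leavevmode
\begin{description}
\item[a)] For $n^*\leq n\leq N$, the function $v(n,p)$ is non-decreasing in $p\in[0,1]$.
\item[b)] For $n^*\leq n<N$, $\ v(n,-1)\leq(1-n/N)\,v(n,0)<v(n,0)$.
\end{description}
\end{theorem}

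\begin{proof}
Part a) holds for $n=N$. Suppose that it holds at a moment $k>n^*$ and let $0\leq r<p\leq1$. The point $\frac1{2-r}$ is the average of $\frac1{2-p}$ and $0$ with weights $\frac{2-p}{2-r}$ and $\frac{p-r}{2-r}$. By convexity,
\[
(2-r)\,v\Big(k,\frac1{2-r}\Big)\leq(2-p)\,v\Big(k,\frac1{2-p}\Big)+(p-r)\,v(k,0).
\]
Since $v(k,0)\geq0$, this gives $C_k(r)\leq C_k(p)+(p-r)\,v(k,0)$. By the induction hypothesis, neither $v(k,g_k(r))$ nor $v(k,0)$ exceeds $v(k,g_k(p))$. Hence, from Equation (\ref{opt}),
\begin{align*}
k\,v(k-1,r)&\leq(k-2+r)\,v(k,g_k(r))+(p-r)\,v(k,0)+C_k(p)\\
&\leq(k-2+p)\,v(k,g_k(p))+C_k(p)=k\,v(k-1,p).
\end{align*}
This proves part a).

For part b), Equation (\ref{opt}) with $p=0$, together with part a), gives
\[
k\,v(k-1,0)\geq(k-2)\,v(k,0)+2\,v(k,1/2)\geq k\,v(k,0).
\]
Thus $v(k,0)\leq v(n,0)$ for $k>n$, and the first inequality follows from Equation (\ref{wait}). The second holds because $v(n,0)\geq v(N-1,0)=1/N>0$.
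\end{proof}

The argument can be read directly from Table \ref{tab1}. Compared with the state $(k-1,p)$, the state $(k-1,r)$ produces additional candidates of relative rank 2, with total probability $(p-r)/k$. Pointing these out to Player 2 cannot harm him, and it leaves him in the state $(k,0)$, which is the worst value of $p$ at moment $k$.

\medskip
\noindent\textbf{Note}: The monotonicity in part a) is strict for $n^*\leq n\leq N-2$. Indeed, Equation (\ref{opt}) gives $v(N-1,p)=1/N$ and $(N-1)\,v(N-2,p)=(2N-4+p)/N$. Strictness then passes from $k$ to $k-1$, since $g_k(r)<g_k(p)$ and $k-2+r>0$.

\section{The Form of the Equilibrium}\label{sec4}

Suppose that Player 2 starts from the state $(n,p)$ and accepts the next candidate. From Table \ref{tab1}, the probability that this candidate appears at moment $k$ and has relative rank 1 is
\[
\frac1k\left[p\,\frac n{k-1}+(1-p)\,\frac{n(n-1)}{(k-1)(k-2)}\right].
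\]
Multiplying by $k/N$ and summing over $k>n$, the second sum telescopes and his expected reward is
\begin{equation}\label{w}
w(n,p)=\frac nN\big[p\,S_{1,n}+(1-p)\,S_{2,n}\big],\qquad\text{where } S_{2,n}=\frac{N-n}{N-1}.
\end{equation}
Accepting a candidate in the state $(n,p)$ earns $np/N$. This is at least $w(n,p)$ exactly when
\begin{equation}\label{rule}
p\,(1-S_{1,n})\geq(1-p)\,S_{2,n}.
\end{equation}
The following description of the optimal response is due to Ramsey (2024). The proof is the usual one for the monotone case of optimal stopping (see Chow \textit{et al.} 1971).

\begin{proposition}\label{prop1}
There is an $n_0\leq n^*$ for which the following response is optimal.
\begin{description}
\item[a)] A candidate at a moment $n<n^*$ is accepted if and only if $n\geq n_0$.
\item[b)] A candidate in a state $(n,p)$ with $n>n^*$ is accepted if and only if Condition (\ref{rule}) holds.
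\end{description}
In part b), the optimal action is unique unless the two sides of (\ref{rule}) are equal.
\end{proposition}

\begin{proof}
For $n<n^*$, acceptance earns $n/N$, which increases with $n$. The reward from continuing does not depend on the past and is non-increasing in $n$, since Player 2 is free to skip objects. This gives part a).

The probability $p$ never falls, because $g_k(p)\geq p$ and $1/(2-p)\geq p$. Also, for $n>n^*$, the factor $1-S_{1,n}$ is positive and increasing in $n$, while $S_{2,n}$ is non-negative and decreasing. Hence, once Condition (\ref{rule}) holds, it holds at every later moment. By backward induction, in such a state it is optimal to accept the next candidate after a rejection, so that $v(n,p)=w(n,p)\leq np/N$. The last inequality is strict whenever (\ref{rule}) is strict. If (\ref{rule}) fails, then $v(n,p)\geq w(n,p)>np/N$.
\end{proof}

Condition (\ref{rule}) says that the odds $p/(1-p)$ are at least $Q_n=S_{2,n}/(1-S_{1,n})$, which decreases with $n$. By Table \ref{tab1}, a candidate adds 1 to these odds, while any other object at moment $k$ multiplies them by $(k-1)/(k-2)$. Let $\mu_1<\mu_2$ be the moments of the first two candidates after $n^*$. The odds at these moments are thus
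\[
1\qquad\text{and}\qquad 1+\frac{\mu_2-2}{\mu_1-1},
\]
respectively. The history dependence of the optimal response is visible in the second expression.

\begin{example}\label{ex1}
Take $N=50$, the case solved by Ramsey (2024). Here $n^*=19$ and $Q_{24}\approx2.080$, so a first candidate at moment 20 or 23 is rejected. If $\mu_2=24$, the odds are $41/19\approx2.158$ when $\mu_1=20$ and $2$ when $\mu_1=23$. The second candidate must be accepted in the former case and rejected in the latter.

The same happens for every sufficiently large $N$. For $\mu_2=\lfloor0.47N\rfloor$, the threshold $Q_{\mu_2}$ tends to $0.53/(1+\ln0.47)\approx2.163$. The odds tend to $1+47/38\approx2.237$ when $\mu_1=\lfloor0.38N\rfloor$ and to $1+47/45\approx2.044$ when $\mu_1=\lfloor0.45N\rfloor$.
\end{example}

\section{The Response when All Observed Ranks are Used}\label{sec5}

Ramsey (2024) introduces the history of Player 2 as the list of all the relative ranks that he has observed, but calculates $p$ from the moments of the candidates alone. These two sources of information are not equivalent. For completeness, we show that the results hold in a corresponding form under the richer one.

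Call an object \emph{good} if it beats all of the first $n^*-1$ objects. Player 1 takes the first good object, and Player 2 can recognise and count the later ones. Let $V(n,m)$, $0\leq m\leq n-n^*$, be his optimal expected reward from the objects after moment $n$, given that she has chosen and that he has seen $m$ good objects. Let $V(n,-1)$ be the analogue of $v(n,-1)$. The following theorem is proved in the appendix.

\begin{theorem}\label{thm2}
Suppose that Player 2 may use all the relative ranks among the objects that he sees.
\begin{description}
\item[a)] Given his observations and that Player 1 has chosen, $P(X_n=1)=m/(m+1)$.
\item[b)] Proposition \ref{prop1} holds with $p=m/(m+1)$. Thus it is optimal to accept a candidate at a moment $n>n^*$ if and only if $m\geq Q_n$, where $m$ includes this candidate.
\item[c)] For $n^*\leq n\leq N$, $V(n,m)$ is non-decreasing in $m\geq0$. Also, $V(n,-1)<V(n,0)$ for $n^*\leq n<N$.
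\end{description}
\end{theorem}

The thresholds in part b) are those of Ramsey's near-optimal strategy, but they are applied to the number of good objects rather than the number of candidates. The extra information does change the response. In Example \ref{ex1}, let $\mu_1=20$ and $\mu_2=24$, and suppose that none of the three objects in between is good. Then $m=2<Q_{24}$ and the better informed player must reject the second candidate. Hence, the rule of Section \ref{sec4} is optimal among strategies based on the moments of candidates, but not in general among all strategies based on ranks.

\section{Conclusion}\label{sec6}

This article has given a short proof of the monotonicity theorem for the follower in Ramsey's game. When the optimality equation is written for a single object, the theorem reduces to one convexity inequality and a backward induction. The threshold form of the optimal response is a separate consequence of the fact that $p$ never falls. Both results have counterparts when Player 2 uses all the ranks that he observes.

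The numerical bounds of Ramsey (2024) on the asymptotic value of the game have not been revisited. It would be interesting to compare the asymptotic values under the two kinds of information. Another question is whether counting good objects also simplifies the game with three or more players.

\appendix
\section{Proof of Theorem \ref{thm2}}

Fix the moments of the $m+1$ good objects among the first $n$, together with the ranks of the remaining objects among the first $n$. Permuting the good objects leaves these data unchanged, so their $(m+1)!$ orders are equally likely. The observations of Player 2 are determined by these data and the order of the last $m$ good objects. Given all of this, the first good object is the best with probability $1/(m+1)$. This proves part a).

The future values of $R_k$ are independent of the entire past, so Equation (\ref{w}) remains valid. In addition, $m/(m+1)$ never falls. The proof of Proposition \ref{prop1} therefore applies, which gives part b).

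For part c), suppose that Player 2 has seen $m$ good objects by moment $k-1\geq\mu_0$ and write $p=m/(m+1)$. Object $k$ is good with probability $(m+2)/k$ and is a candidate with probability $(2-p)/k$. Every such candidate is good. By backward induction, his optimal reward depends only on the moment and the count, with $V(N,m)=0$ and
\begin{equation}\label{optV}
k\,V(k-1,m)=(k-m-2)\,V(k,m)+(m+p)\,V(k,m+1)+\max\Big\{\frac kN,\ (2-p)\,V(k,m+1)\Big\}.
\end{equation}
The first two coefficients are non-negative and add up to $k-2+p$.

Assume that $V(k,m)$ is non-decreasing in $m\geq0$. For $0\leq m\leq k-2-n^*$, set $c=V(k,m+1)$ and
\[
\varphi(x)=(k-2+x)\,c+\max\Big\{\frac kN,\ (2-x)\,c\Big\}=\max\Big\{\frac kN+(k-2+x)\,c,\ kc\Big\}.
\]
This function is non-decreasing in $x$. Since $V(k,m)\leq c\leq V(k,m+2)$, Equation (\ref{optV}) gives
\[
k\,V(k-1,m)\leq\varphi\Big(\frac m{m+1}\Big)\leq\varphi\Big(\frac{m+1}{m+2}\Big)\leq k\,V(k-1,m+1).
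\]
This completes the induction. Taking $m=0$ in Equation (\ref{optV}), we now obtain $V(k-1,0)\geq V(k,0)$ and $V(N-1,0)=1/N$. Revealing $\mu_0$ to Player 2 cannot harm him. Hence, for $n^*\leq n<N$,
\[
V(n,-1)\leq\sum_{k=n+1}^N P(\mu_0=k\mid\mu_0>n)\,V(k,0)\leq\Big(1-\frac nN\Big)V(n,0)<V(n,0).\tag*{$\square$}
\]

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Albright SC (1979) Structural results for partially observable Markov decision processes. \emph{Operations Research} 27:1041--1053.

Chow YS, Robbins H, Siegmund D (1971) \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, Boston.

Enns EG, Ferenstein EZ (1987) On a multi-person time-sequential game with priorities. \emph{Sequential Analysis} 6:239--256.

Ferguson TS (1989) Who solved the secretary problem? \emph{Statistical Science} 4:282--289.

Gilbert JP, Mosteller F (1966) Recognizing the maximum of a sequence. \emph{Journal of the American Statistical Association} 61:35--73.

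Karlin A, Lei E (2015) On a competitive secretary problem. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 29.

Lovejoy WS (1987) Some monotonicity results for partially observed Markov decision processes. \emph{Operations Research} 35:736--743.

Ramsey DM (2007) A model of a 2-player stopping game with priority and asynchronous observation. \emph{Mathematical Methods of Operations Research} 66:149--164.

Ramsey DM (2024) A Stackelberg game based on the secretary problem: optimal response is history dependent. arXiv:2409.04153.

Smallwood RD, Sondik EJ (1973) The optimal control of partially observable Markov processes over a finite horizon. \emph{Operations Research} 21:1071--1088.

\endgroup
\end{document}
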